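# An elementary proof of the bias and variance formulas for the mismatched universal test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *mismatched divergence* gives a universal test statistic whose fluctuations are governed by the dimension of a function class. Huang, Unnikrishnan, Meyn, Veeravalli and Surana made this precise for i.i.d. observations on a finite alphabet and a linear class of dimension $d$ with nonsingular covariance: under the null hypothesis, the mean and variance of the statistic are asymptotic to $d/(2n)$ and $d/(2n^2)$. This note contains the following:

(i) A short, self-contained proof of that theorem under its original hypotheses, with an explicit error bound. The proof uses no central limit theorem, no large deviations estimate, and no derivative of the statistic.

(ii) A direct proof, for finite alphabets, of the companion result that the error exponents of the universal test are at least as good as those of the linear tests meeting the same false-alarm constraint.

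(iii) An example showing that both results can fail on a compact infinite alphabet.

## I. INTRODUCTION

Suppose that $n$ independent observations on a finite set have empirical distribution $\Gamma^n$, and that we must decide whether their marginal is a given distribution $\pi^0$. The universal detector of Huang et al. [1] fixes functions $\psi=(\psi_1,\dots,\psi_d)^\intercal$ and compares with a threshold the statistic

$$U(\Gamma^n)=\sup_{r\in\mathbb R^d}\Big(\Gamma^n(r^\intercal\psi)-\log\pi^0\big(e^{r^\intercal\psi}\big)\Big),$$

where $\mu(f)$ denotes the mean of $f$ under $\mu$. The main theorem of their performance analysis is [1, Prop. 3.2]. It states that if $\psi$ has nonsingular covariance under $\pi^0$, then under the null hypothesis both the mean and the variance of $nU(\Gamma^n)$ tend to $d/2$.

The obstacle is that $U$ is defined by a supremum, which in general has no closed form and need not be attained. We avoid studying the optimizer. After normalizing $\psi$, put $h=\Gamma^n(\psi)^\intercal\psi$. Using $h$ as a trial function bounds $U$ from below. Using $1+h$ as a trial density bounds $U$ from above. The two bounds agree up to a cubic term, and what remains is the mean and variance of a quadratic form.

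The results are numbered to match [1]:

(i) Prop. 3.2 is the bias and variance theorem. Its entire proof is in Sec. III-B, apart from three elementary properties of $U$ verified in Sec. II-B.

(ii) Prop. 3.1 is the error exponent result, for finite alphabets. It uses the scalar form of Cramér's theorem, and it plays no part in the proof of Prop. 3.2.

(iii) Sec. III-C shows that finiteness of the alphabet cannot simply be dropped from either statement.

There are two established routes to formulas of this kind. The proof outlined in [1] uses a general lemma on moments of smooth functions of a sample mean. To apply it, one must show that $U$ is twice continuously differentiable near $\pi^0$, compute its Hessian, and bound exponentially the probability of leaving that neighborhood. The journal version [2, Thm. III.2] extends the theorem to smooth nonlinear classes and to the alternate hypothesis. Those extensions are not considered here.

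The second route combines Wilks' theorem [3] with uniform integrability. Agrawal [4, Thm. III.3] obtains all limiting moments of the ordinary divergence in this way, and the argument carries over to $U$ because the ordinary divergence dominates it. This is brief once Wilks' theorem is granted, but that theorem contains both the central limit theorem and the local analysis of the maximized likelihood. In the proof below, a single inequality valid on the whole simplex replaces the local analysis and the tail estimate, and no limit law is needed.

The ingredients are classical. The quadratic form is Neyman's smooth test statistic [5], or Rao's score statistic [6], and its variance is the usual $U$-statistic computation [7]. The trial density is an orthogonal series estimator in the sense of Čencov [8]. The upper bound is the easy half of the duality for I-projections [9], [2, Prop. II.7]. Quantitative quadratic approximations in exponential families appear in [10], [11]. For logistic regression, Chardon, Pathak and Zhivotovskiy [12, Prop. 2.2] use a variational formula to bound the log-likelihood ratio from below by a quadratic form, whose mean and variance they compute directly. The contribution of this note is the short proof obtained by combining such ingredients.

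## II. SEQUENTIAL HYPOTHESIS TESTING

### A. Notation

Except in Sec. III-C, the alphabet $\mathsf Z$ is finite. The set of probability distributions on $\mathsf Z$ is $\mathcal P(\mathsf Z)$. The observations $Z_1,Z_2,\dots$ are i.i.d., and $\Gamma^n(f)=n^{-1}\sum_{k=1}^n f(Z_k)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

Given $\psi\colon\mathsf Z\to\mathbb R^d$, the linear class and the null covariance are

$$\mathcal F=\{r^\intercal\psi: r\in\mathbb R^d\},\qquad \Sigma_0=\pi^0(\psi\psi^\intercal)-\pi^0(\psi)\pi^0(\psi)^\intercal .$$

Let $\pi^1$ be an alternative to $\pi^0$, and write $\mathsf P_i$ for probability when the marginal is $\pi^i$. A sequence of tests $\phi_n\colon\mathsf Z^n\to\{0,1\}$ has error exponents

$$J^0_\phi=\liminf_{n\to\infty}-\tfrac1n\log\mathsf P_0\{\phi_n=1\},\qquad J^1_\phi=\liminf_{n\to\infty}-\tfrac1n\log\mathsf P_1\{\phi_n=0\}.$$

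It is called *linear* if $\phi_n=\mathbb I\{\Gamma^n(f)>c\}$ for some fixed $f\in\mathcal F$ and $c\in\mathbb R$. The supremum of $J^1_\phi$ over linear tests with $J^0_\phi\ge\eta$ is denoted $\beta^{\mathrm{MM}*}(\eta)$.

### B. Mismatched divergence

With $\Lambda(f)=\log\pi^0(e^f)$, the mismatched divergence from $\pi^0$ is

$$U(\mu)=D^{\mathrm{MM}}(\mu\|\pi^0)=\sup_{f\in\mathcal F}\big(\mu(f)-\Lambda(f)\big).\tag{1}$$

Three properties will be used.

**(P1)** $U(\mu)$ depends on $\mu$ only through $\mu(\psi)$, and is unchanged by an invertible affine transformation of $\psi$. Indeed, a linear change of basis preserves $\mathcal F$, and a constant added to $f$ cancels in (1).

**(P2)** If $\nu=g\pi^0$ is a probability distribution with $g>0$, then $U(\nu)\le\pi^0(g\log g)$. This is Jensen's inequality:

$$\nu(f)-\nu(\log g)=\nu\big(\log(e^f/g)\big)\le\log\nu(e^f/g)=\Lambda(f).$$

**(P3)** If $\pi^0$ has full support, then $0\le U(\mu)\le\ell:=\max_z\log(1/\pi^0(z))$. For the lower bound take $f=0$. For the upper bound, $\pi^0(z)e^{f(z)}\le\pi^0(e^f)$ gives $f(z)-\Lambda(f)\le\ell$ for every $z$.

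## III. UNIVERSAL HYPOTHESIS TESTING

### A. Error exponents of the universal detector

The universal detector with threshold $\eta$ is $\phi^{\mathrm U}_n=\mathbb I\{U(\Gamma^n)\ge\eta\}$. In [1, Sec. II-B], its optimality is spelled out as the pair of inequalities (2) below. They are derived there from a separating hyperplane and a characterization of $\beta^{\mathrm{MM}*}$. Neither is needed, because the universal detector rejects whenever any feasible linear test does.

**Proposition 3.1:** Suppose that $\mathsf Z$ is finite. Then for every $\eta>0$ and every $\pi^1$,

$$J^0_{\phi^{\mathrm U}}\ge\eta\qquad\text{and}\qquad J^1_{\phi^{\mathrm U}}\ge\beta^{\mathrm{MM}*}(\eta).\tag{2}$$

*Proof:* For any $\mu$ and any $f\in\mathcal F$,

$$\mathsf P_0\{\Gamma^n=\mu\}\,e^{n\mu(f)}\le\mathsf E_0\big[e^{n\Gamma^n(f)}\big]=e^{n\Lambda(f)}.$$

Hence $\mathsf P_0\{\Gamma^n=\mu\}\le e^{-nU(\mu)}$. Since $\Gamma^n$ takes at most $(n+1)^{|\mathsf Z|}$ values, the first inequality follows.

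For the second we use the lower bound in Cramér's theorem on $\mathbb R$ [13, Thm. 2.2.3]: for any $f\colon\mathsf Z\to\mathbb R$ and real numbers $y>c$,

$$\limsup_{n\to\infty}-\tfrac1n\log\mathsf P_0\{\Gamma^n(f)>c\}\le\sup_{s\in\mathbb R}\big(sy-\Lambda(sf)\big).$$

Let $\phi$ be a linear test, defined by $f$ and $c$, with $J^0_\phi\ge\eta$. If $\mu(f)>c$, then the choice $y=\mu(f)$ gives

$$\eta\le\sup_{s\in\mathbb R}\big(\mu(sf)-\Lambda(sf)\big)\le U(\mu).$$

Thus $\phi_n\le\phi_n^{\mathrm U}$ for every $n$ and every sample, and so $J^1_{\phi^{\mathrm U}}\ge J^1_\phi$. Taking the supremum over $\phi$ completes the proof. ∎

### B. Bias and variance

We now come to the main theorem.

**Proposition 3.2:** Let the observations be i.i.d. with marginal $\pi^0$ on a finite alphabet, and let $\Sigma_0>0$. Then

$$\lim_{n\to\infty}n\,\mathsf E[U(\Gamma^n)]=\tfrac12d,\qquad \lim_{n\to\infty}n^2\,\mathrm{Var}[U(\Gamma^n)]=\tfrac12d.\tag{3}$$

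Letters of probability zero are almost surely never observed, and they contribute to neither $\Lambda$ nor $\Sigma_0$, so we delete them. By (P1) we may also replace $\psi$ with $\Sigma_0^{-1/2}(\psi-\pi^0(\psi))$. For the rest of this subsection, then, $\pi^0$ has full support and

$$\pi^0(\psi)=0,\qquad\pi^0(\psi\psi^\intercal)=I.\tag{4}$$

Put $B=\max_z\|\psi(z)\|$ and $C=\frac12B+\ell B^3$. The proof rests on the following deterministic bound.

**Lemma 3.3:** Under this normalization, for every $\mu\in\mathcal P(\mathsf Z)$, with $x=\mu(\psi)$,

$$\big|U(\mu)-\tfrac12\|x\|^2\big|\le C\|x\|^3 .$$

*Proof:* If $B\|x\|\ge1$, then by (P3) the left side is at most $\ell+\frac12\|x\|^2\le C\|x\|^3$.

Otherwise the function $h=x^\intercal\psi$ satisfies $|h|\le B\|x\|<1$. By (4),

$$\pi^0(h)=0,\qquad\pi^0(h\psi)=x,\qquad\pi^0(h^2)=\|x\|^2=\mu(h).$$

So $\nu=(1+h)\pi^0$ is a probability distribution with $\nu(\psi)=\mu(\psi)$, and $U(\mu)=U(\nu)$ by (P1). Take $f=h$ in (1) and use $\log u\le u-1$ for a lower bound, and apply (P2) to $\nu$ for an upper bound:

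$$\|x\|^2-\pi^0(e^h-1)\;\le\;U(\mu)\;\le\;\pi^0\big((1+h)\log(1+h)\big).\tag{5}$$

For $|t|<1$,

$$e^t-1=t+\frac{t^2}2+\sum_{k\ge3}\frac{t^k}{k!},\qquad (1+t)\log(1+t)=t+\frac{t^2}2+\sum_{k\ge3}\frac{(-t)^k}{k(k-1)}.$$

Both are at most $t+\frac12t^2+\frac12|t|^3$, since $\sum_{k\ge3}\frac1{k!}\le\sum_{k\ge3}\frac1{k(k-1)}=\frac12$. Substituting this on each side of (5) gives

$$\big|U(\mu)-\tfrac12\|x\|^2\big|\le\tfrac12\pi^0(|h|^3)\le\tfrac12B\|x\|\,\pi^0(h^2)=\tfrac12B\|x\|^3.\qquad∎$$

*Proof of Prop. 3.2:* Let $X_k=\psi(Z_k)$, and define

$$T_n=n\|\Gamma^n(\psi)\|^2=\frac1n\sum_{k=1}^n\|X_k\|^2+\frac2n\sum_{1\le j<k\le n}X_j^\intercal X_k .$$

The $X_k$ are independent with mean zero. Hence *a product of inner products of the $X_k$ has mean zero whenever some index occurs exactly once.*

In particular, the summands of $T_n$ are pairwise uncorrelated. By (4), $\|X_k\|^2$ has mean $d$, and for $j\ne k$ the variable $X_j^\intercal X_k$ has mean $0$ and variance $d$. Therefore

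$$\mathsf E[T_n]=d,\qquad\mathrm{Var}[T_n]=\frac1n\mathrm{Var}\big[\|X_1\|^2\big]+2d\,\frac{n-1}{n}\;\longrightarrow\;2d.\tag{6}$$

The same rule applies to the expansion

$$n^3T_n^3=\sum_{k_1,\dots,k_6}(X_{k_1}^\intercal X_{k_2})(X_{k_3}^\intercal X_{k_4})(X_{k_5}^\intercal X_{k_6}).$$

A term with nonzero mean has at most three distinct indices. There are at most $3^6n^3$ such terms, each bounded by $B^6$, so $\mathsf E[T_n^3]\le(3B)^6$. Lemma 3.3 with $\mu=\Gamma^n$ now gives

$$\mathsf E\Big[\big(nU(\Gamma^n)-\tfrac12T_n\big)^2\Big]\le\frac{C^2}{n}\,\mathsf E[T_n^3]\le\frac{C^2(3B)^6}{n}.\tag{7}$$

If two random variables are within $\varepsilon$ in $L^2$, then their means are within $\varepsilon$, and so are their standard deviations. Thus (6) and (7) imply (3). ∎

The proof also gives a bound for every $n\ge1$:

$$\Big|n\,\mathsf E[U(\Gamma^n)]-\frac d2\Big|\le\frac{27B^3C}{\sqrt n},\qquad \Big|n\sqrt{\mathrm{Var}[U(\Gamma^n)]}-\frac12\sqrt{\mathrm{Var}[T_n]}\Big|\le\frac{27B^3C}{\sqrt n},$$

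with $\mathrm{Var}[T_n]$ given exactly in (6). We have not tried to optimize the constant or the rate.

### C. An infinite alphabet

In the proof of Prop. 3.2, finiteness of $\mathsf Z$ serves only to bound $\psi$ and, through (P3), to bound $U$. The following example shows that a bound on $\psi$ alone is not enough. That likelihood ratio statistics in general exponential families need care is well known (see [14], [15] for large deviations results under additional conditions), and no novelty is claimed for the phenomenon.

Let $\mathsf Z\subset\mathbb R^3$ consist of the origin and the circle $\{(\cos\alpha,\sin\alpha,1)\}$, and let $\psi(z)=z$. With $\sigma$ the uniform distribution on the circle, put

$$\pi^0=\tfrac34\delta_0+\tfrac14\sigma,\qquad\pi^1=\tfrac14\delta_0+\tfrac34\sigma .$$

Then $\mathsf Z$ is compact, $\psi$ is continuous, and $\Sigma_0=\mathrm{diag}(\frac18,\frac18,\frac3{16})>0$.

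Suppose that exactly one of the first $n$ observations lies on the circle, at angle $\theta$. For $s,t>0$ consider

$$f(z)=tz_3+s(z_1\cos\theta+z_2\sin\theta-z_3).$$

This function belongs to $\mathcal F$, vanishes at the origin, and equals $t-s(1-\cos(\alpha-\theta))$ on the circle. Hence $\Gamma^n(f)=t/n$, while $\Lambda(f)\to\log\frac34$ as $s\to\infty$ by dominated convergence. Since $t$ is arbitrary, $U(\Gamma^n)=\infty$. Consequently

$$\mathsf P_0\{U(\Gamma^n)=\infty\}\ge\frac n4\Big(\frac34\Big)^{n-1}.$$

So $\mathsf E_0[U(\Gamma^n)]=\infty$ for every $n$, and (3) fails. Moreover $J^0_{\phi^{\mathrm U}}\le\log\frac43$ at every threshold, so the first inequality in (2) fails for $\eta>\log\frac43$.

The statement of [1, Prop. 3.1] does not mention a finite alphabet, and this example satisfies its hypotheses for $\log\frac43<\eta<\frac12\log3$. The covariance is nonsingular. The log-likelihood ratio is $(2z_3-1)\log3$, which lies in $\mathcal F$ up to a constant, so both mismatched divergences between $\pi^0$ and $\pi^1$ equal $\frac12\log3$. Finally, $\mathsf P_1\{\phi_n=0\}\ge3^{-n}\mathsf P_0\{\phi_n=0\}$ gives $\beta^{\mathrm{MM}*}(\eta)\le\log3$. The false-alarm guarantee attached to that proposition therefore needs an additional assumption, such as the finite alphabet used here.

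## IV. CONCLUSIONS

For a linear class with nonsingular covariance on a finite alphabet, the null bias and variance of the mismatched statistic follow from the two explicit bounds in (5) and three moments of a quadratic form. No information about the optimizer in (1) is required.

Two questions are left open by this note:

(i) Can a trial function and a trial density give an equally short proof for the nonlinear classes of [2]? There $U(\mu)$ need not be determined by $d$ moments of $\mu$.

(ii) Which condition should replace (P3) on an infinite alphabet? Sec. III-C shows that compactness and continuity do not suffice.
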